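# An Elementary Proof of the Validity of Debiased Lasso Inference with Survey Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jasiak and Tuvaandorj (2023) show that the debiased Lasso estimator of a nonlinear parameter function is asymptotically normal in a survey-weighted generalized linear model of growing dimension. We prove their theorem from Chebyshev's inequality, convexity and the Lindeberg central limit theorem. No oracle inequality, empirical process bound or exponential inequality is used. The proof also weakens the sparsity condition by a factor $\sqrt p$ and replaces sub-Gaussianity by a third moment bound. The validity of the $C(\alpha)$ test follows as a special case, and the same lemmas cover selective inference.

**Keywords:** Debiased Lasso, Survey weights, One-step estimator, $C(\alpha)$ test, Post-selection inference

## 1 Introduction

The debiased Lasso corrects a penalized estimator by one Newton step (Zhang and Zhang, 2014; Javanmard and Montanari, 2014; van de Geer et al., 2014). Xia et al. (2021) study the version that inverts the sample Hessian of a generalized linear model (GLM) with $p$ covariates, where $p^2/n\to0$. Jasiak and Tuvaandorj (2023), hereafter JT, extend it to weighted, non-identically distributed observations and to nonlinear parameter functions. We take that result, their Proposition 3.6, as the main theorem.[^1]

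JT's proof follows Xia et al. (2021) and occupies their Appendices A.2–A.4 and B. It obtains Lasso rates from an empirical process bound, Bousquet's inequality and the oracle inequality of Bühlmann and van de Geer (2011). It obtains spectral rates for the Hessian and information matrices from a net argument and Bernstein's inequality. It then bounds the error terms of the one-step estimator in turn.

This paper replaces these arguments with two observations. First, when $p^2/n\to0$, the sample loss is strongly convex on the Euclidean ball of radius $n^{-1/4}$ around the true parameter. Convexity then puts the Lasso inside this ball, and no sparse rate is needed. Second, the one-step estimator of a function does not change when a linear combination of the scores is added to the function. One non-random combination makes the Jacobian $O_p(n^{-1/4})$ throughout the ball, so a single use of the mean value inequality bounds the whole remainder. In particular, a rate for the sample Hessian is needed only in finitely many fixed directions, where second moments suffice.

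The ingredients have precedents. Localizing a minimizer by convexity is standard (Hjort and Pollard, 1993), and our treatment of the penalty is that of Fan and Peng (2004). Portnoy (1988) obtains normal approximations in exponential families under $p^2/n\to0$. The combination of scores is the orthogonalization of Neyman (1959), used for GLMs by Belloni et al. (2016) and known in numerical analysis as adjoint correction (Pierce and Giles, 2000). The $n^{-1/4}$ threshold is familiar from Chernozhukov et al. (2018), and van der Laan et al. (2025) stress that debiasing a functional involves only one direction.

Two general theories are also close. Kuchibhotla (2018) controls the Hessian through the largest change in the linear index, as we do. His expansion bounds the entire remainder vector, which here would require $p^3/n\to0$. Gauss and Nagler (2026) treat general estimating equations of diverging dimension, with a normality proof based on generic chaining. Our contribution is an elementary argument that reaches $p^2/n\to0$ for JT's statistic.

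Section 2 describes the model, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A. The proof of the main theorem consists of A.1–A.3.

**Notations and terminology** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $I_r$ for the identity matrix. Matrix square roots are symmetric. Inequalities between vectors hold coordinatewise, and $e_j$ is the $j$-th unit vector. The symbol $\lesssim$ hides a constant that does not depend on $n$ or $i$, and "wpa 1" means with probability approaching one. Finally, $F(\cdot\,;\mu,\sigma^2,a,b)$ is the CDF of $N(\mu,\sigma^2)$ conditioned on $[a,b]$.

[^1]: Numbered references to JT are to the April 2023 version. Its revision, Jasiak and Tuvaandorj (2026), studies selective inference with growing dimension and misspecified selected models, which we do not consider.

## 2 Model

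For $i=1,\dots,n$, the outcome $y_i$ has conditional density $\exp(y\,x_i'\theta_0-a(x_i'\theta_0))c(y)$ given $x_i=(1,\tilde x_i')'\in\mathbb R^{p+1}$, and carries a survey weight $w_i$. The dimension $p\ge1$, the parameter $\theta_0$, the weights and the distributions may all vary with $n$. Let $m_0$ be the number of nonzero entries of $\theta_0$.

Put $g(y,t)\equiv a(t)-yt-\log c(y)$, with dots denoting derivatives in $t$. The weighted log-likelihood, score, negative Hessian and sample information are

$$
\begin{aligned}
L(\theta)&\equiv-n^{-1}\sum_{i=1}^n w_i\,g(y_i,x_i'\theta), &
S(\theta)&\equiv-n^{-1}\sum_{i=1}^n w_i\,\dot g(y_i,x_i'\theta)\,x_i,\\
\hat H(\theta)&\equiv n^{-1}\sum_{i=1}^n w_i\,\ddot g(y_i,x_i'\theta)\,x_ix_i', &
\hat I(\theta)&\equiv n^{-1}\sum_{i=1}^n w_i^2\,\dot g(y_i,x_i'\theta)^2x_ix_i'.
\end{aligned}
$$

Thus $\partial S/\partial\theta'=-\hat H$. Set $H\equiv\mathrm E[\hat H(\theta_0)]$ and $I\equiv\mathrm E[\hat I(\theta_0)]$. The model gives $\mathrm E[y_i|x_i]=\dot a(x_i'\theta_0)$, that is,

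$$
\mathrm E[\dot g(y_i,x_i'\theta_0)\,|\,x_i]=0. \tag{2.1}
$$

Write $\theta=(\alpha,\beta')'$, where $\alpha$ is the intercept. For $\lambda\ge0$, the survey-weighted Lasso $\hat\theta$ minimizes

$$
Q(\theta)\equiv-L(\theta)+\lambda\|\beta\|_1. \tag{2.2}
$$

## 3 Post-Lasso selection inference

The positive constants $C_u,\lambda_l,\lambda_u,L_0,\eta$ below do not depend on $n$.

**Assumption 1** (Data and loss).

(a) *The pairs $(y_i,x_i)$ are independent, $\|x_i\|_\infty\le C_u$ a.s., and $\mathrm E|x_i'u|^3\le C_u$ for every unit vector $u$. The weights are non-random and satisfy $0<w_i\le C_u$.*

(b) *The eigenvalues of $H$ and $I$ lie in $[\lambda_l,\lambda_u]$.*

(c) *Each $g(y,\cdot)$ is convex and twice differentiable on $\mathbb R$. Almost surely, $|\dot g(y_i,x_i'\theta_0)|\le C_u$, and $\ddot g(y_i,\cdot)$ is bounded by $C_u$ and $L_0$-Lipschitz on $[x_i'\theta_0-\eta,\,x_i'\theta_0+\eta]$.*

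JT's Assumption 1 implies this one after enlarging $C_u$, because a bounded sub-Gaussian norm bounds the third moments. We do not use their quadratic margin condition or their bound on $\max_i|x_i'\theta_0|$.

### 3.1 Debiased Lasso inference

The argument takes place on the ball

$$
\mathcal B\equiv\{\theta:\|\theta-\theta_0\|\le n^{-1/4}\}.
$$

**Lemma 3.1** (Local bounds). *Let Assumption 1 hold and $p^2/n\to0$. Then*

(a) $\|S(\theta_0)\|=O_p(\sqrt{p/n})=o_p(n^{-1/4})$;

(b) $\sup_{\theta\in\mathcal B}\big(\|\hat H(\theta)-H\|_2+\|\hat I(\theta)-I\|_2\big)=o_p(1)$;

(c) $\sup_{\theta\in\mathcal B}\|(\hat H(\theta)-H)v\|=O_p(n^{-1/4})$ *for any non-random $v=v_n$ with $\|v\|=O(1)$.*

See Appendix A.1 for the proof. Parts (a) and (b) are enough to locate the Lasso, as shown in Appendix A.2.

**Lemma 3.2** (Location of the Lasso). *Suppose in addition that $\lambda\ge0$, which may depend on the data, satisfies $m_0\lambda^2=o_p(n^{-1/2})$. Then wpa 1 the function (2.2) has a unique minimizer, and*

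$$
\|\hat\theta-\theta_0\|\le\tau\equiv\frac4{\lambda_l}\big(\|S(\theta_0)\|+\lambda\sqrt{m_0}\big)=o_p(n^{-1/4}).
$$

The target is $\rho(\theta_0)\in\mathbb R^r$, where $r$ is fixed and the non-random function $\rho$ may depend on $n$. Its Jacobian is the $(p+1)\times r$ matrix $\dot\rho(\theta)\equiv\partial\rho(\theta)'/\partial\theta$.

**Assumption 2** (Parameter function). *On a ball around $\theta_0$, the function $\rho$ is differentiable and $\dot\rho$ is Lipschitz, with a radius and a Lipschitz constant that do not depend on $n$. Moreover, $\lambda_{\min}(\dot\rho(\theta_0)'\dot\rho(\theta_0))\ge\lambda_l$.*

This is JT's condition, with the uniformity in $n$ used in their proof written out. Define the one-step estimator started at $\theta$ and its variance estimator by

$$
\tilde\rho(\theta)\equiv\rho(\theta)+\dot\rho(\theta)'\hat H(\theta)^{-1}S(\theta),\qquad
\hat V(\theta)\equiv\dot\rho(\theta)'\hat H(\theta)^{-1}\hat I(\theta)\hat H(\theta)^{-1}\dot\rho(\theta).
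$$

The debiased Lasso is $\tilde\rho(\hat\theta)$.

**Proposition 3.3** (Validity of the debiased Lasso). *Let Assumptions 1 and 2 hold and $p^2/n\to0$. For every estimator $\bar\theta$ with $\|\bar\theta-\theta_0\|=o_p(n^{-1/4})$,*

$$
\hat V(\bar\theta)^{-1/2}\,n^{1/2}\big(\tilde\rho(\bar\theta)-\rho(\theta_0)\big)\xrightarrow{d}N(0,I_r). \tag{3.1}
$$

*In particular, (3.1) holds for $\bar\theta=\hat\theta$ whenever $m_0\lambda^2=o_p(n^{-1/2})$.*

The proof is in Appendix A.3. JT take $\lambda=C\sqrt{\log p/n}$ with $C=O(1)$, and assume $p^2/n\to0$ and $m_0\log p\,\sqrt{p/n}\to0$. Then

$$
n^{1/2}m_0\lambda^2=C^2\,\frac{m_0\log p}{\sqrt n}\to0, \tag{3.2}
$$

so Proposition 3.3 contains their Proposition 3.6. As (3.2) shows, the weaker sparsity condition $m_0\log p/\sqrt n\to0$ already suffices.

Two further features of their statement are covered in full. The constant $C$ may be arbitrarily small, although the oracle inequality argument needs it to be large enough. Also, no upper bound on $\|\dot\rho(\theta_0)\|$ is needed.

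### 3.2 $C(\alpha)$/Orthogonalization inference

To test $\rho(\theta_0)=\rho_0$, take an auxiliary estimator $\tilde\theta^*$ with $\rho(\tilde\theta^*)=\rho_0$ and form

$$
C_\alpha(\rho_0)\equiv n\,S'\hat H^{-1}\dot\rho\;\hat V^{-1}\dot\rho'\hat H^{-1}S,
$$

with every factor evaluated at $\tilde\theta^*$.

**Proposition 3.4** (Validity of the $C(\alpha)$ test). *Let Assumptions 1 and 2 hold, $p^2/n\to0$ and $\|\tilde\theta^*-\theta_0\|=o_p(n^{-1/4})$. If $\rho(\theta_0)=\rho_0$, then $C_\alpha(\rho_0)\xrightarrow{d}\chi^2_r$.*

See Appendix A.4. JT's Proposition 3.7 assumes $\|\tilde\theta^*-\theta_0\|^2=O_p(m_0\lambda^2)$, so by (3.2) it is a special case.

### 3.3 Selective inference

For completeness we also treat JT's third method, which builds on Lee et al. (2016) and Taylor and Tibshirani (2018). The results above do not depend on this subsection.

Let $p$ be fixed, and let $\hat M$ index the intercept and the nonzero Lasso slopes. Fix a model $M$ containing the intercept and a sign vector $\mathtt s\in\{-1,1\}^{|M|-1}$. The selection event is $\mathcal E\equiv\{\hat M=M,\ \mathrm{sign}(\hat\beta_M)=\mathtt s\}$.

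Order the coordinates as $(M,-M)$, put $k\equiv p+1-|M|$, and let $\Pi\equiv[0,I_{|M|-1}]$ delete the intercept. With $S,\hat H,\hat I$ evaluated at $\hat\theta$, JT's quantities (3.12) and (3.14) can be written on $\mathcal E$ as

$$
\hat J\equiv\begin{bmatrix}\Pi\hat H_{M,M}^{-1}&0\\-\hat H_{-M,M}\hat H_{M,M}^{-1}&I_k\end{bmatrix},\qquad
A\equiv\begin{bmatrix}-\mathrm{diag}(\mathtt s)&0\\0&I_k\\0&-I_k\end{bmatrix},\qquad
\hat\Sigma\equiv\hat J\hat I\hat J',
$$

$$
Z\equiv n^{1/2}\big[(\hat\beta_M',0_k')'+\hat JS\big],\qquad
b\equiv n^{1/2}\lambda\big[A\hat J(0,\mathtt s',0_k')'+(0_{|M|-1}',\mathbf 1_{2k}')'\big].
$$

For $j\le|M|-1$, let $\hat\sigma^2\equiv e_j'\hat\Sigma e_j$. The truncation interval is

$$
[\mathcal V^-,\mathcal V^+]\equiv\big\{z:A\big(Z+\hat\Sigma e_j(z-e_j'Z)/\hat\sigma^2\big)\le b\big\},
$$

and the confidence interval of level $1-\zeta\in(0,1)$ is[^2]

$$
\mathrm{CI}_j\equiv\big\{q:\ \zeta/2\le F(e_j'Z;\,n^{1/2}q,\hat\sigma^2,\mathcal V^-,\mathcal V^+)\le1-\zeta/2\big\}. \tag{3.3}
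$$

**Proposition 3.5** (Validity of selective inference). *Let Assumption 1 hold with $p$ fixed, let $\lambda=Cn^{-1/2}$ with non-random $C=O(1)$, and let $M$ contain the support of $\theta_0$. Denote the true slopes in $M$ by $\beta_{M0}$. If $\liminf P[\mathcal E]>0$, then*

$$
P[e_j'\beta_{M0}\in\mathrm{CI}_j\mid\mathcal E]\to1-\zeta.
$$

*The condition on $P[\mathcal E]$ holds if $\mathtt s=\mathrm{sign}(\beta_{M0})$ and $\liminf C>0$.*

This is JT's Proposition 3.2 with two conditions of its proof made explicit. The support condition underlies the centering in their (3.13). A non-vanishing selection probability is required by the result of Kuchibhotla et al. (2022) that they invoke. Appendix A.5 gives a direct proof, passing to the limit by continuity of the pivot as in Tibshirani et al. (2018).

[^2]: JT's (3.24)–(3.25) print the first two arguments of $F$ in the opposite order. We use the order of their (3.23), of Lee et al. (2016) and of the 2026 revision.

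## 4 Conclusion

When $p^2/n\to0$, the only property of the Lasso that debiased inference needs is that it lies within $o_p(n^{-1/4})$ of the true parameter. Convexity supplies this property, and an exact identity for the one-step estimator turns it into asymptotic normality. Survey weights and non-identical distributions require no extra work, since the argument uses only variances of independent sums and the Lindeberg theorem.

## A Proofs

We use the following case of the Lindeberg central limit theorem (CLT). Consider a triangular array of independent centered vectors of fixed dimension, whose norms are bounded by non-random numbers $\epsilon_n\to0$. If the covariance matrix of the row sum tends to $\Omega$, then the row sum converges in distribution to $N(0,\Omega)$.

### A.1 Lemma 3.1

**Step 1: Bounds at $\theta_0$.** For independent random vectors or matrices $\xi_i$, the cross terms vanish, so

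$$
\mathrm E\Big\|n^{-1}\sum_{i=1}^n(\xi_i-\mathrm E\xi_i)\Big\|^2\le n^{-1}\max_i\mathrm E\|\xi_i\|^2. \tag{A.1}
$$

Write $\dot g_i,\ddot g_i$ for the derivatives at $(y_i,x_i'\theta_0)$, and note that $\|x_i\|^2\lesssim p$. Both $\xi_i=w_i\dot g_ix_i$ and $\xi_i=w_i\ddot g_i(x_i'v)x_i$ have $\mathrm E\|\xi_i\|^2\lesssim p$, and the first is centered by (2.1). Chebyshev's inequality gives

$$
\|S(\theta_0)\|+\|(\hat H(\theta_0)-H)v\|=O_p(\sqrt{p/n})=o_p(n^{-1/4}), \tag{A.2}
$$

which proves (a).

Next let $G[h]\equiv n^{-1}\sum_ih_ix_ix_i'$, where $h_i$ is a scalar function of $(y_i,x_i)$ with $\mathrm E|h_i|^3\lesssim1$. Then $\mathrm E\|h_ix_ix_i'\|^2\lesssim p^2=o(n)$, and Hölder's inequality gives $\mathrm E[|h_i|(x_i'u)^2]\lesssim1$ for unit vectors $u$. Hence, by (A.1),

$$
\|G[h]-\mathrm E\,G[h]\|=o_p(1),\qquad\|G[h]\|_2=O_p(1). \tag{A.3}
$$

The choices $h_i=w_i\ddot g_i$ and $h_i=w_i^2\dot g_i^2$ give (b) at the point $\theta_0$.

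**Step 2: Extension to $\mathcal B$.** For $\theta=\theta_0+\Delta\in\mathcal B$ we have $|x_i'\Delta|\lesssim(p^2/n)^{1/4}\to0$. For large $n$, Assumption 1(c) therefore shows that $w_i\ddot g$ and $w_i^2\dot g^2$ change by $\lesssim|x_i'\Delta|$ between $\theta_0$ and $\theta$. Thus, uniformly on $\mathcal B$,

$$
\|\hat H(\theta)-\hat H(\theta_0)\|_2+\|\hat I(\theta)-\hat I(\theta_0)\|_2\lesssim(p^2/n)^{1/4}\,\|G[1]\|_2=o_p(1),
$$

which proves (b). Now take $h_i=|x_i'v|$. For every unit vector $u$, the Cauchy–Schwarz inequality gives

$$
|u'(\hat H(\theta)-\hat H(\theta_0))v|\lesssim n^{-1}\sum_{i=1}^nh_i\,|x_i'u|\,|x_i'\Delta|\le\|G[h]\|_2\,n^{-1/4}.
$$

Together with (A.2) and (A.3), this proves (c). ∎

### A.2 Lemma 3.2

By Lemma 3.1, $\tau=o_p(n^{-1/4})$, and wpa 1 we have both $\tau<n^{-1/4}$ and $\lambda_{\min}(\hat H(\theta))\ge\lambda_l/2$ on $\mathcal B$. Work on this event.

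Let $\theta=\theta_0+\Delta\in\mathcal B$. The penalty can decrease only in coordinates where $\theta_0$ is nonzero, so $\|\beta\|_1-\|\beta_0\|_1\ge-\sqrt{m_0}\,\|\Delta\|$. Taylor's theorem for $L$ then yields

$$
Q(\theta_0+\Delta)-Q(\theta_0)\ge\frac{\lambda_l}4\,\|\Delta\|\,(\|\Delta\|-\tau).
$$

The left side is positive for $\tau<\|\Delta\|\le n^{-1/4}$. By convexity along rays from $\theta_0$, it is positive for all $\|\Delta\|>\tau$. Hence the continuous function $Q$ attains its minimum, and does so only within distance $\tau$ of $\theta_0$. It is strictly convex there, so the minimizer is unique. ∎

### A.3 Proposition 3.3

Define the non-random matrices

$$
V\equiv\dot\rho(\theta_0)'H^{-1}IH^{-1}\dot\rho(\theta_0),\qquad U\equiv H^{-1}\dot\rho(\theta_0)V^{-1/2}.
$$

Since $\lambda_{\min}(V)\ge\lambda_l^2/\lambda_u^2$ and $U'IU=I_r$, both $\|V^{-1/2}\|$ and $\|U\|$ are bounded. By hypothesis and Lemma 3.1(b), wpa 1 we have $\bar\theta\in\mathcal B$ and the eigenvalues of $\hat H$ lie in $[\lambda_l/2,2\lambda_u]$ throughout $\mathcal B$. Work on this event.

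**Step 1: Linearization.** Let

$$
\psi(\theta)\equiv V^{-1/2}\big(\rho(\theta)-\rho(\theta_0)\big)+U'S(\theta).
$$

Its Jacobian is

$$
\dot\psi(\theta)=\dot\rho(\theta)V^{-1/2}-\hat H(\theta)U=\big(\dot\rho(\theta)-\dot\rho(\theta_0)\big)V^{-1/2}-\big(\hat H(\theta)-H\big)U. \tag{A.4}
$$

The first expression in (A.4) gives the exact identity

$$
V^{-1/2}\big(\tilde\rho(\theta)-\rho(\theta_0)\big)=\psi(\theta)+\dot\psi(\theta)'\hat H(\theta)^{-1}S(\theta), \tag{A.5}
$$

because the two terms $U'S(\theta)$ on the right cancel. The second expression gives $\kappa\equiv\sup_{\mathcal B}\|\dot\psi\|=O_p(n^{-1/4})$, by Assumption 2 and Lemma 3.1(c) applied to the $r$ columns of $U$.

By the mean value inequality and Lemma 3.1(a),

$$
\|S(\bar\theta)\|\le\|S(\theta_0)\|+2\lambda_u\|\bar\theta-\theta_0\|=o_p(n^{-1/4}).
$$

Since $\psi(\theta_0)=U'S(\theta_0)$, applying the same inequality to $\psi$ in (A.5) gives

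$$
\big\|V^{-1/2}\big(\tilde\rho(\bar\theta)-\rho(\theta_0)\big)-U'S(\theta_0)\big\|
\le\kappa\Big(\|\bar\theta-\theta_0\|+\frac2{\lambda_l}\|S(\bar\theta)\|\Big)=o_p(n^{-1/2}). \tag{A.6}
$$

**Step 2: Normality.** The vector $n^{1/2}U'S(\theta_0)$ is the sum of the independent centered vectors $-n^{-1/2}w_i\dot g_iU'x_i$, whose norms are $\lesssim\sqrt{p/n}\to0$. Its covariance matrix is $U'IU=I_r$. The CLT and (A.6) give

$$
V^{-1/2}n^{1/2}\big(\tilde\rho(\bar\theta)-\rho(\theta_0)\big)\xrightarrow{d}N(0,I_r). \tag{A.7}
$$

**Step 3: Studentization.** Evaluate all functions at $\bar\theta$. By (A.4),

$$
\hat U\equiv\hat H^{-1}\dot\rho\,V^{-1/2}=U+\hat H^{-1}\dot\psi,
$$

so $\|\hat U-U\|=o_p(1)$. By Lemma 3.1(b), the $r\times r$ matrix $R\equiv V^{-1/2}\hat V^{1/2}$ satisfies $RR'=\hat U'\hat I\hat U\xrightarrow{p}I_r$.

The eigenvalues of $R$ are real and nonnegative, because $R$ is similar to $V^{-1/4}\hat V^{1/2}V^{-1/4}$. They lie between the extreme singular values of $R$, so they tend to one in probability. Therefore

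$$
\|R-I_r\|^2=\mathrm{tr}(RR')-2\,\mathrm{tr}(R)+r\xrightarrow{p}0.
$$

Multiplying (A.7) by $R^{-1}=\hat V^{-1/2}V^{1/2}$ proves (3.1). The statement about the Lasso follows from Lemma 3.2. ∎

### A.4 Proposition 3.4

Under the null, $\rho(\tilde\theta^*)=\rho(\theta_0)$, so $\tilde\rho(\tilde\theta^*)-\rho(\theta_0)$ equals $\dot\rho'\hat H^{-1}S$ evaluated at $\tilde\theta^*$. Hence $C_\alpha(\rho_0)$ is the squared norm of the left side of (3.1) with $\bar\theta=\tilde\theta^*$. ∎

### A.5 Proposition 3.5

**Step 1: The selection event.** Let $\theta^\circ$ minimize $-L(\theta)+\lambda\mathtt s'\beta_M$ on the subspace $\{\theta_{-M}=0\}$, which contains $\theta_0$. The proof of Lemma 3.2 applies on this subspace, with $|M|$ in place of $m_0$. Thus $\theta^\circ$ exists and is unique wpa 1, with $\theta^\circ-\theta_0=O_p(n^{-1/2})$ and $S_M(\theta^\circ)=\lambda(0,\mathtt s')'$.

The Lasso is also unique wpa 1. Its Karush–Kuhn–Tucker conditions then show that $\mathcal E$ occurs if and only if

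$$
\mathrm{diag}(\mathtt s)\beta_M^\circ>0\quad\text{and}\quad\|S_{-M}(\theta^\circ)\|_\infty\le\lambda,
$$

in which case $\hat\theta=\theta^\circ$. We may therefore compute $\hat J,\hat\Sigma,Z,b$ at $\theta^\circ$ without changing them on $\mathcal E$. Substitution gives

$$
D_n\equiv AZ-b=n^{1/2}\begin{bmatrix}-\mathrm{diag}(\mathtt s)\beta_M^\circ\\ S_{-M}(\theta^\circ)-\lambda\mathbf 1_k\\-S_{-M}(\theta^\circ)-\lambda\mathbf 1_k\end{bmatrix}.
$$

Hence $\{D_n<0\}\subseteq\mathcal E\subseteq\{D_n\le0\}$, outside an event of vanishing probability.

**Step 2: The Gaussian limit.** Let $\mu\equiv n^{1/2}(\beta_{M0}',0_k')'$. It suffices to prove both claims along a further subsequence of any given subsequence. We may thus assume that $H$, $I$ and $C$ converge, and that each entry of $A\mu$ converges in $[-\infty,\infty]$.

Let $J$ be $\hat J$ with $H$ in place of $\hat H$. Lemma 3.1(b) gives $\hat J=J+o_p(1)$ and

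$$
S(\theta^\circ)=S(\theta_0)-H(\theta^\circ-\theta_0)+o_p(n^{-1/2}).
$$

Since $JH(\theta^\circ-\theta_0)=((\beta_M^\circ-\beta_{M0})',0_k')'$, the CLT yields

$$
Z-\mu=n^{1/2}JS(\theta_0)+o_p(1)\xrightarrow{d}Y\sim N(0,\Sigma),\qquad\hat\Sigma\xrightarrow{p}\Sigma\equiv\lim JIJ'.
$$

The matrix $\Sigma$ is nonsingular because $\lim J$ has full row rank. Also $A\mu-b\xrightarrow{p}\nu$ for a constant vector $\nu$, possibly with infinite entries.

Put $T_n\equiv e_j'(Z-\mu)/\hat\sigma$, $\gamma_n\equiv A\hat\Sigma e_j/\hat\sigma$ and $\sigma^2\equiv e_j'\Sigma e_j$. Then

$$
(T_n,D_n,\gamma_n)\xrightarrow{d}(T,D,\gamma)\equiv(e_j'Y/\sigma,\ AY+\nu,\ A\Sigma e_j/\sigma).
$$

No entry of $D$ has an atom at zero, so $P[\mathcal E]\to P[D<0]$. If $\mathtt s=\mathrm{sign}(\beta_{M0})$ and $\lim C>0$, the set $\{y:Ay+\nu<0\}$ is a product of lines, half-lines and $k$ intervals of length $2\lim C$. It has positive Gaussian measure, which proves the last claim of the proposition.

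**Step 3: The pivot.** Let $\phi$ be the standard normal density. At $q=e_j'\beta_{M0}$, the value of $F$ in (3.3) is $\Psi(T_n,D_n,\gamma_n)$, where

$$
\Psi(t,d,\gamma)\equiv\frac{\int_{-\infty}^t1\big(d+\gamma(u-t)\le0\big)\phi(u)\,du}{\int_{-\infty}^\infty1\big(d+\gamma(u-t)\le0\big)\phi(u)\,du}.
$$

At a point with $d<0$, where entries $-\infty$ are allowed, the denominator is positive. For all but finitely many $u$, the indicator is locally constant in $(t,d,\gamma)$ at that point. By dominated convergence, $\Psi$ is continuous there.

The Gaussian vector $AY-\gamma T$ is uncorrelated with $T$, so $D-\gamma T$ is independent of $T\sim N(0,1)$. Given $D-\gamma T$ and the event $\{D<0\}$, the variable $\Psi(T,D,\gamma)$ is the continuous conditional CDF of $T$ evaluated at $T$. It is therefore uniform on $(0,1)$; this is the argument of Lee et al. (2016).

Consequently, the limit law puts no mass on the boundary of $\{d<0,\ \zeta/2\le\Psi\le1-\zeta/2\}$. The portmanteau theorem and Step 1 give

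$$
P\big[\{e_j'\beta_{M0}\in\mathrm{CI}_j\}\cap\mathcal E\big]\to(1-\zeta)P[D<0].
$$

Dividing by $P[\mathcal E]\to P[D<0]>0$ completes the proof. ∎
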